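\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\BH}{\mathcal{H}}

\title{A short convergence proof for Gradient Descent\\ with the bilinear Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's step size rule selects the step length in Gradient Descent from one evaluation of the Hessian as a bilinear form. Carlsson, Nikitin, Troedsson and Wendt proved that the resulting method converges linearly near any local minimum of a $C^2$ functional at which the Hessian is positive definite. Their argument passes through the decrease of the functional, which has to be controlled along the whole step. We show that this can be skipped: the theorem follows by expanding one square and noting that three quotients tend to $1$. The proof uses no function values and no auxiliary lemmas. It keeps the original hypotheses and gives a better rate.
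\end{abstract}

\section{Introduction}\label{secintro}

In large scale optimization a line search is costly, and the Hessian matrix is too big to store. The curvature of the objective functional $f$ in a single direction is, on the other hand, often cheap. Carlsson, Nikitin, Troedsson and Wendt \cite{CNTW} explain how to obtain it from the \emph{bilinear Hessian} $\BH|_x$, i.e.~the second derivative of $f$ at $x$ regarded as a symmetric bilinear form. Minimizing the second order Taylor polynomial of $f$ along the gradient then gives the step
\begin{equation}\label{step}
x^+=x-\alpha g,\qquad g=\nabla f|_x,\qquad \alpha=\frac{\|g\|^2}{\BH|_x(g,g)}.
\end{equation}
They call the iteration $x_{k+1}=x_k^+$ BH-GD, and their main theorem \cite[Theorem 3]{CNTW} states that it converges linearly when started near a local minimum with positive definite Hessian. Only continuity of the second derivative is assumed.

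In this note we give a simpler proof of that theorem. As in \cite{CNTW}, the error is measured in the norm defined by the Hessian at the minimum. The difference is that we never ask whether $f$ decreases. The squared error is an exact quadratic polynomial in $\alpha$ whose coefficients are known at the current point $x$. Hence there is no remainder to estimate along the step, and no need to know in advance where $x^+$ lands.

Section \ref{secprel} fixes notation and recalls the quadratic case. Section \ref{secloc} discusses the earlier arguments, gives the proof and, as a supplement, identifies the exact contraction factor. Section \ref{secconc} concludes.

\section{The Hessian norm in inner product spaces}\label{secprel}

Let $\X\neq\{0\}$ be a finite dimensional real inner product space. Complex spaces are included by taking the real part of the inner product. The \emph{Hessian operator} $H|_x$ is the symmetric operator with $\BH|_x(y,z)=\langle H|_xy,z\rangle$. The hypotheses are those of \cite[Theorem 3]{CNTW}.

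\begin{assumption}\label{a1}
The functional $f:\X\to\R$ is $C^2$ and has a local minimum at $\hat x$, where it is strongly convex in the sense that $A:=H|_{\hat x}$ is positive definite.
\end{assumption}

Let $m>0$ and $M$ be the smallest and largest eigenvalues of $A$, and define the norm $\|y\|_A=\langle Ay,y\rangle^{1/2}$. In an orthonormal eigenbasis one reads off that
\begin{equation}\label{norms}
m\|y\|^2\le\|y\|_A^2\le M\|y\|^2,\qquad \|Ay\|^2\ge m\|y\|_A^2.
\end{equation}
At a point where the gradient vanishes we set $x^+=x$.

\smallskip
{\sc Example.}\quad If $f(x)=\frac12\|x\|_A^2$, then $g=Ax$ and $\alpha\|g\|_A^2=\|Ax\|^2$, so
\begin{equation}\label{quad}
\|x\|_A^2-\|x^+\|_A^2=2\alpha\langle Ax,g\rangle-\alpha^2\|g\|_A^2=\alpha\|Ax\|^2 .
\end{equation}
This is the classical identity for steepest descent, see Kantorovich \cite{Kan} or \cite[Section 3.3]{NW}. Note that $\alpha$ can be as large as $1/m$. Thus $I-\alpha A$ need not be a contraction, and the usual argument for a small fixed step does not apply even here.\hfill$\diamond$

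\section{Local convergence results}\label{secloc}

The standard route to a linear rate, going back at least to Polyak \cite{Pol}, is to show that $f$ drops by a multiple of $\|g\|^2$ in each step. This is the route of \cite[Section 6.1]{CNTW}. There, a proposition first compares $f$, its gradient and its Hessian with their quadratic counterparts. Next, $\alpha$ is bounded from both sides, and a second, smaller ball is chosen so that the segment from $x$ to $x^+$ stays where the proposition is valid. Taylor's formula on that segment yields the decrease of $f$, which is finally converted into a decrease of the $A$-norm. Smee, Roosta and Wright \cite[Theorem 3.6]{SRW} also treat the step \eqref{step} through function values, by showing that it satisfies the Armijo condition. They assume a Lipschitz condition on the Hessian along the gradient direction, so their result does not cover all $C^2$ functionals.

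The general idea of comparing an iteration with its linearization in a well chosen norm is classical as well, see \cite[Chapter 10]{OR} and the analysis of inexact Newton methods in \cite{DES}. For early work on steepest descent for non-linear equations we refer to Kivistik \cite{Kiv}. The closest recent argument known to us is that of Tupitsa \cite[Lemma 3.7 and Theorem 3.8]{Tup}, for a cubically regularized subspace method applied to a convex function with Lipschitz Hessian. It works in the $A$-norm and splits the new error into a component orthogonal to the search space and a quadratic remainder, which are then estimated separately.

The proof below needs neither the estimates along the step nor such a splitting, and it invokes none of the results just mentioned. It consists in observing that, for general $f$, the ratio of the two ends of \eqref{quad} tends to $1$.

\subsection{Gradient Descent with Newton's step size}\label{secGD}

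\begin{theorem}\label{main}
Let Assumption \ref{a1} hold and let $\sqrt{1-m/M}<\theta<1$. Then for every $x_0$ in some ball centered at $\hat x$, the iterates of BH-GD are well defined and satisfy
\[
\|x_{k+1}-\hat x\|_A\le\theta\,\|x_k-\hat x\|_A,\qquad k\ge0.
\]
In particular, $\|x_k-\hat x\|\le\sqrt{M/m}\;\theta^k\|x_0-\hat x\|$.
\end{theorem}

\begin{proof}
Translate so that $\hat x=0$, and let $x\to0$ with $x\ne0$. The gradient vanishes at $0$ and has derivative $A$ there, and $H|_x\to A$. Since $A$ is positive definite, this gives
\begin{equation}\label{input}
g=Ax+o(\|Ax\|),\qquad \BH|_x(g,g)=(1+o(1))\|g\|_A^2.
\end{equation}
For small $x$ we thus have $g\neq0$ and $\BH|_x(g,g)>0$, so $\alpha$ is defined and positive. Expanding the square $\|x-\alpha g\|_A^2$ and using \eqref{input}, we get
\begin{equation}\label{key}
\frac{\|x\|_A^2-\|x^+\|_A^2}{\alpha\|Ax\|^2}
=2\,\frac{\langle Ax,g\rangle}{\|Ax\|^2}-\frac{\|g\|^2}{\|Ax\|^2}\cdot\frac{\|g\|_A^2}{\BH|_x(g,g)}
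\;\longrightarrow\;2-1\cdot1=1.
\end{equation}
Now $\alpha\ge1/\big\|H|_x\big\|\to1/M$ and $\|Ax\|^2\ge m\|x\|_A^2$, so
\[
\|x^+\|_A^2\le\Big(1-\frac mM+o(1)\Big)\|x\|_A^2 .
\]
Hence there is an $r>0$ such that $x^+$ is defined and $\|x^+\|_A\le\theta\|x\|_A$ on the set $\{\|x\|_A<r\}$. The step maps this set into itself, and by \eqref{norms} the set contains the ball $\{\|x\|<r/\sqrt M\}$. Induction and \eqref{norms} give both claims.
\end{proof}

This proves \cite[Theorem 3]{CNTW}, including the contraction in every step that is established in its proof. The limiting factor for the squared error is here $1-m/M$, to be compared with the value $1-m^2/(2M^2)$ stated there.

\subsection{The exact contraction factor}

The following supplement is not needed for Theorem \ref{main}. It shows that \eqref{key} loses no information about the worst case rate, which is the classical one for quadratic functionals \cite{Kan}.

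\begin{proposition}\label{sharp}
Under Assumption \ref{a1},
\[
\limsup_{x\to\hat x}\frac{\|x^+-\hat x\|_A}{\|x-\hat x\|_A}=\frac{M-m}{M+m}.
\]
Consequently, Theorem \ref{main} holds for every $\theta<1$ above this number, and for no $\theta$ below it.
\end{proposition}

\begin{proof}
Let again $\hat x=0$. By \eqref{norms} and \eqref{input} we have $\alpha=(1+o(1))\|Ax\|^2/\|Ax\|_A^2$, so \eqref{key} becomes
\[
1-\frac{\|x^+\|_A^2}{\|x\|_A^2}=(1+o(1))K(x),\qquad K(x)=\frac{\|Ax\|^4}{\|x\|_A^2\,\|Ax\|_A^2}.
\]
As $K$ is constant on rays, it remains to see that $\min K=4mM/(M+m)^2$. This is Kantorovich's inequality, and we recall the well known proof by way of Rennie's inequality \cite{Ren}. The operator $A(A-mI)(MI-A)$ is positive semidefinite, whence
\[
(M+m)\|Ax\|^2\ge\|Ax\|_A^2+mM\|x\|_A^2\ge2\sqrt{mM}\,\|Ax\|_A\|x\|_A .
\]
Equality holds throughout for $x=Mu+mv$, where $u$ and $v$ are unit eigenvectors for $m$ and $M$ (take $u=v$ if $m=M$). The last assertion follows as in the proof of Theorem \ref{main}.
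\end{proof}

\section{Conclusion}\label{secconc}

We have derived the local linear convergence of BH-GD from the single limit \eqref{key}. Four parts of the original proof are no longer needed: the comparison between function values and distances, the upper bound on the step length, the second ball, and Taylor's formula along the step. The quadratic identity \eqref{quad} and the constant in Proposition \ref{sharp} are classical, and the contribution of this note is the direct passage from the quadratic to the $C^2$ case.

The functional enters the proof only through the facts that $g=A(x-\hat x)+o(\|x-\hat x\|)$ and $H|_x\to A$. Theorem \ref{main} therefore remains true, with the same proof, when the gradient and the Hessian operator are computed with relative errors in norm that tend to zero as $x\to\hat x$. We have not addressed the convergence of the Conjugate Gradient variant BH-CG, which is posed as a separate question in \cite{CNTW}.

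\end{document}
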